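# Nearly Tight Bounds for Greedy Link Building

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Link Building problem asks for $k$ new backlinks that maximize the PageRank of a target node. Let $\alpha$ be the damping factor and put $Z=1/(1-\alpha^2)$. Olsen, Viglas and Zvedeniouk showed that the approximation ratio of their algorithm r-Greedy lies between $Z$ and $\frac{e}{e-1}Z$. We construct unweighted graphs showing that their upper bound is tight up to an additive $3/4$ for every $\alpha$. We also analyze the algorithm that greedily maximizes the PageRank itself, and find that its ratio is $(1+o(1))Z$ as $\alpha\to1$. A third greedy algorithm achieves the ratio $1+Z/(e-1)$, which lowers the guarantee for $\alpha=0.85$ from 5.7 to 3.1. On unweighted graphs, no algorithm in a broad class of greedy algorithms with bounded lookahead beats this bound by more than a factor 3. On weighted graphs with $\alpha>1-1/e$, none beats it at all.

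## 1 Introduction

Search engines use the links pointing to a web page as evidence of its importance. The owner of a page can usually obtain only a few new links, and has to decide where they should come from. In search engine optimization this task is called Link Building.

The best known measure of importance based on links is PageRank [4]. It describes a surfer who follows a random link with probability $\alpha$, and otherwise *zaps* to a random page. A new backlink helps a target page $x$ in two ways. It makes the surfer more likely to find $x$, and it can make a surfer who has left $x$ more likely to come back. The PageRank of $x$ is the product of these two effects.

The natural algorithms for Link Building are greedy. They add one link, recompute, and continue, and they differ in how they weigh the two effects. We ask how far such algorithms can be from the optimum, and how much a better weighing can gain.

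### 1.1 Related Work and Contribution

Avrachenkov and Litvak [2] studied the effect of new links on PageRank. Olsen [9] proved that Link Building is W[1]-hard and has no FPTAS unless P = NP. Olsen, Viglas and Zvedeniouk [11] (see also [10]) introduced the algorithm r-Greedy, which considers only the first of the two effects. With

$$Z=\frac{1}{1-\alpha^2},$$

they proved that its approximation ratio is between $Z$ and $\frac{e}{e-1}Z$. For the usual value $\alpha=0.85$ this is the range from 3.6 to 5.7. They remarked that greedily maximizing the PageRank itself might work better, but that their analysis does not apply because PageRank is not submodular. We call this algorithm $\pi$-Greedy. We know of no published improvement of these bounds, and of no published analysis of $\pi$-Greedy.

Table 1 gives our results for these two algorithms and for a new one, $\lambda$-Greedy. For $\alpha=0.85$ the three worst-case ratios are strictly ordered.

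| Algorithm | Lower bound | Upper bound | $\alpha=0.85$ |
|---|---|---|---|
| r-Greedy | $\frac{e}{e-1}Z-\frac34$ | $\frac{e}{e-1}Z$, from [11] | 5.06 to 5.71 |
| $\pi$-Greedy | $(1-o(1))Z$ as $\alpha\to1$ | $\frac{1}{1-e^{-1/Z}}\le Z+1$ | 3.31 to 4.13 |
| $\lambda$-Greedy | $\frac13\left(1+\frac{Z}{e-1}\right)$ | $1+\frac{Z}{e-1}$ | at most 3.10 |

**Table 1.** Approximation ratios on unweighted graphs.

The last lower bound holds for every greedy algorithm in the sense of Definition 2, which allows any weighing of the two effects, partial enumeration and bounded lookahead. On weighted graphs with $\alpha>1-1/e$, the first and last upper bounds are exact, and $\lambda$-Greedy is optimal in this class. None of the lower bounds depends on tie-breaking or on a complexity assumption.

Tight examples for greedy algorithms are known for abstract set functions [3,5,8], and we borrow their idea of decoys with geometrically decreasing gains. The difficulty is to realize such gains in an unweighted graph. Traffic decays along every link, and a new link from a node that is not a sink diverts at most half of the traffic per visit. The tails, the isolated component and the links from the target to sinks in our graphs come from [11]. The upper bound for $\pi$-Greedy follows the submodularity ratio argument of Das and Kempe [6]. The algorithm $\lambda$-Greedy is based on Dinkelbach's method [7]. Perrault et al. [12] use a related reduction for ratios of two increasing submodular functions.

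Sect. 2 fixes the PageRank model. In Sect. 3 we state the problem, and Sect. 3.1 prepares the constructions. Sect. 3.2 treats r-Greedy, Sect. 3.3 treats $\pi$-Greedy, and Sect. 3.4 presents $\lambda$-Greedy. The lower bound for all greedy algorithms is in Sect. 3.5.

## 2 Background: PageRank and Return Probabilities

Let $G(V,E)$ be a directed graph with $n$ nodes and fix $0<\alpha<1$. With probability $1-\alpha$ the random surfer zaps to a uniformly random node. With probability $\alpha$ it follows a uniformly random outlink of the current node. At a sink it moves to a uniformly random node in place of following a link, and this move does not count as zapping. The PageRank vector $\pi$ is the stationary distribution of this walk.

Graphs are unweighted, as in [11], unless we say otherwise. In a *weighted* graph the links have positive weights, the surfer chooses an outlink with probability proportional to its weight, and new links get weight 1. Statements about running time assume rational $\alpha$ and rational weights.

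Fix a target $x$ and add a link to $x$ from each node of a set $S\subseteq V\setminus\{x\}$. A node that already links to $x$ is left unchanged. Let $r_i(S)$ be the probability that a surfer starting at $i$ reaches $x$ before zapping, with $r_x(S)=1$. Let $\rho(S)$ be the probability that a surfer at $x$ returns to $x$ before zapping. We write

$$R(S)=\sum_{i\in V}r_i(S),\qquad D(S)=1-\rho(S),\qquad F(S)=\frac{R(S)}{D(S)} .$$

Between two zaps the surfer makes $1/(1-\alpha)$ visits on average, and $F(S)/n$ of them are to $x$. This gives the formula of Avrachenkov and Litvak [2, Proposition 2.1]:

$$\pi_x=\frac{1-\alpha}{n}\,F(S). \tag{1}$$

The quantity $1/D$ is called $z_{xx}$ in [2,11].

## 3 Greedy Algorithms for the Link Building Problem

**Definition 1.** *The* LINK BUILDING *problem:*

- *Instance: A directed graph $G(V,E)$, a node $x$ and an integer $1\le k<|V|$.*
- *Solution: A set $S\subseteq V\setminus\{x\}$ of $k$ nodes for which $F(S)$, and hence $\pi_x$, is largest.*

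We denote an optimal solution by $S^*$. The *approximation ratio* of an algorithm, for a given $\alpha$, is the supremum of $F(S^*)/F(S)$ over all instances, where $S$ is its output.

For a set function $f$ we consider the procedure in Fig. 1. By (1), r-Greedy is Greedy$(R)$ and $\pi$-Greedy is Greedy$(F)$.

> **Greedy**$(f)$
>  $S:=\emptyset$
>  **repeat** $k$ **times**
>   Add to $S$ a node $u\notin S\cup\{x\}$ with the largest value of $f(S\cup\{u\})$
>  **return** $S$

**Fig. 1.** Greedy selection with the score $f$.

Nemhauser, Wolsey and Fisher [8] proved the following. If $f$ is nondecreasing and submodular, then the output $S$ and any set $T$ of $k$ nodes satisfy

$$f(S)\ge(1-\eta)f(T)+\eta f(\emptyset),\qquad \eta=(1-1/k)^k. \tag{2}$$

The next lemma is essentially in [11] for unweighted graphs. We include a short coupling proof, similar to one in [1], which also covers weights.

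**Lemma 1.** *In every weighted graph, $R$ and $\rho$ are nondecreasing and submodular, and $D(S)\le Z\,D(T)$ for all $S$ and $T$.*

*Proof.* Run the surfer from $i$ in the original graph until it zaps or reaches $x$. Whenever it leaves a node $v$ with $(v,x)\notin E$ without zapping, mark $v$ independently with probability $1/(W_v+1)$. Here $W_v$ is the total weight of the outlinks of $v$. To simulate the surfer in the new graph, follow this walk and go to $x$ the first time a node of $S$ is marked.

Thus $r_i(S)$ is the probability that the walk reaches $x$ or marks a node of $S$. For each outcome, the indicator of this event is nondecreasing and submodular in $S$. The same then holds for $R$ and for $\rho=\alpha\sum_jp_{xj}r_j$, where $p_{xj}$ is the probability that a non-zapping step from $x$ goes to $j$.

Put $p=p_{xx}$. Since $0\le r_j\le\alpha$ for $j\ne x$, every value of $D$ satisfies

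$$1-\alpha p\ \ge\ D\ \ge\ 1-\alpha p-\alpha^2(1-p)\ \ge\ (1-\alpha^2)(1-\alpha p). \qquad\square$$

Lemma 1 and (2) give the upper bound $\frac{e}{e-1}Z$ of [11] for r-Greedy, on weighted graphs as well.

### 3.1 Graphs with Large Tails

A *core* is a graph $K$ containing $x$, together with a *supply* $b_v\ge0$ for each node $v\neq x$. We write $B=\sum_vb_v$ and assume $B>0$. In a core, the surfer is lost when it zaps or is at a sink that has not received a new link. Let $\hat r_v(S)$ and $\hat\rho(S)$ be the probabilities of reaching and of returning to $x$ under this rule. Put

$$\hat R(S)=\sum_vb_v\hat r_v(S),\qquad \hat F(S)=\frac{\hat R(S)}{1-\hat\rho(S)} .$$

We think of $b_v$ units of traffic starting at $v$, so that $\hat R$ is the traffic arriving at $x$. It does not depend on the outlinks of $x$. Nodes of $S$ outside $K$ are ignored in these definitions.

The graph $G_N$ consists of $K$, of $\lfloor Nb_v\rfloor$ *tail nodes* for each $v$, each with a single link to $v$, and of an isolated directed cycle on $N^2$ nodes. If $x$ has no outlinks in $K$, we let it link to all tail nodes in $G_N$, and we redefine

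$$\hat\rho(S)=\alpha^2\hat R(S)/B. \tag{3}$$

**Lemma 2.** *Fix $\alpha$, $K$ and $k$. In $G_N$ we have $R(S)/(\alpha N)=\hat R(S)+O(1/N)$ and $\rho(S)=\hat\rho(S)+O(1/N)$, uniformly over all sets with $|S|\le k$.*

*Proof.* The nodes of the cycle contribute at most $k\alpha/(1-\alpha)$ to $R(S)$, so $R(S)=O(N)$. A surfer that moves from a sink to a random node therefore reaches $x$ before zapping with probability $R(S)/n=O(1/N)$. Hence $r_v(S)=\hat r_v(S)+O(1/N)$ for $v\in K$.

A tail node of $v$ that is not in $S$ reaches $x$ with probability $\alpha r_v(S)$. Summing over all nodes gives the first claim, and averaging over the outlinks of $x$ gives the second. □

It follows that $\hat R$ is nondecreasing and submodular. The functions $\hat R$, $\hat\rho$ and $\hat F$ take finitely many values. For large $N$, every strict inequality between two values of one of them therefore carries over to $R$, $\rho$ or $F$. Ratios of values of $F$ converge to the corresponding ratios of positive values of $\hat F$. So we may run the algorithms on the core, provided that we rely only on strict inequalities.

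The *gain* of $u$ with respect to $S$ is $\hat R(S\cup\{u\})-\hat R(S)$. Nodes outside the core have gain 0. For a sequence $g_1,\dots,g_k$ we write $S_t=\{g_1,\dots,g_t\}$. The sequence is *forced* if, with respect to $S_{t-1}$, each $g_t$ has a positive gain that is strictly larger than the gain of every other node.

**Hub Cores** Our unweighted cores contain a set $U=\{o_1,\dots,o_k\}$ of sinks without supply, and a *hub* $h$ that links to $x,o_1,\dots,o_k$. Choosing $h$ has no effect, since it already links to $x$. The remaining nodes other than $x$ are *decoys*, and they link only to decoys and to $h$. Unless we say otherwise, the outlinks of $x$ go to $o_1,\dots,o_k$.

Suppose that some decoys and $j$ sinks have been chosen. Let $A$ be the traffic that reaches $x$ through the new links of decoys, and let $\Phi$ be the traffic that reaches $h$, including the supply of $h$. With $\mu=\alpha/(k+1)$ we have

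$$\hat R=A+\mu(1+\alpha j)\Phi,\qquad \hat\rho=\frac{\alpha^2j}{k}. \tag{4}$$

If $\Phi=1$ when no decoy is chosen, this gives

$$\hat R(U)\ge\alpha^2,\qquad \hat F(U)\ge\alpha^2Z. \tag{5}$$

### 3.2 Lower Bound for r-Greedy

We build a hub core in which some decoy is always slightly more attractive than a sink. Most of the gain of a decoy is traffic that the sinks would have collected anyway. One layer of decoys can remove only half of the traffic at the hub, so for large $\alpha$ we need a second layer. Put

$$\tau=\min\Big\{1,\frac{\ln2}{\alpha^2}\Big\},\qquad c=\frac{\alpha^3}{2-\alpha},\qquad I=\int_0^\tau e^{-\alpha^2s}\,ds+\frac12\int_0^{1-\tau}e^{-cs}\,ds .$$

Let $k$ be large, and define

$$c_1=\frac{\alpha^2}{1-\mu},\qquad c_2=\frac{\alpha^3}{2-\alpha-\alpha\mu}.$$

Let $m\le k$ be the largest integer with $(1-c_1/k)^m\ge\frac12$. As $k\to\infty$ we have $c_1\to\alpha^2$, $c_2\to c$ and $m/k\to\tau>\frac12$. Starting from $\Phi_0=1$, define $\gamma_t=\alpha^2\Phi_{t-1}/k$ for $1\le t\le k$, and

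$$
\begin{aligned}
\Phi_t&=\Big(1-\frac{c_1}{k}\Big)\Phi_{t-1}, & a_t&=\frac{\gamma_t}{1-\mu} && (t\le m),\\
\Phi_t&=\Big(1-\frac{c_2}{k}\Big)\Phi_{t-1}, & a_t&=\frac{2\gamma_t}{2-\alpha-\alpha\mu} && (t>m).
\end{aligned}
$$

The numbers $\gamma_t$ are strictly decreasing. We claim that for large $k$,

$$a_{m+i}<\gamma_i\qquad(1\le i\le k-m). \tag{6}$$

If $m<k$, then $\Phi_m=\frac12+o(1)$. Since $i\le k/2$, we get

$$\frac{a_{m+i}}{\gamma_i}=\frac{2\Phi_m}{2-\alpha-\alpha\mu}\left(\frac{1-c_2/k}{1-c_1/k}\right)^{i-1}\le(1+o(1))\,\frac{e^{(\alpha^2-c)/2}}{2-\alpha}.$$

Now (6) follows from

$$\frac{\alpha^2-c}{2}=\frac{\alpha^2(1-\alpha)}{2-\alpha}<1-\frac1{2-\alpha}\le\ln(2-\alpha).$$

The core has decoys $g_1,\dots,g_k$ with one outlink each:

$$g_i\to h\quad(1\le i\le m),\qquad\qquad g_{m+i}\to g_i\quad(1\le i\le k-m).$$

Set $a_t=0$ for $t>k$. The supply of $g_{m+i}$ is $2a_{m+i}/\alpha$. For $i\le m$ the supply of $g_i$ is $2a_i/\alpha-2a_{m+i}$, which is positive by (6). The supply of $h$ is $2\Phi_m-1\ge0$.

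Initially each $g_t$ sends traffic $2a_t$ along its outlink. Since $a_i=\Phi_{i-1}-\Phi_i$ for $i\le m$, the hub receives traffic 1.

Suppose that the decoys are chosen in order. Choosing $g_t$ diverts traffic $a_t$ to $x$. This lowers $\Phi$ by $a_t$ if $t\le m$, and by $\alpha a_t/2$ if $t>m$. In both cases the decrease equals $\Phi_{t-1}-\Phi_t$, so $\Phi=\Phi_{t-1}$ after $S_{t-1}$ has been chosen. The gains with respect to $S_{t-1}$ are as follows.

1. A sink has gain $\alpha^2\Phi_{t-1}/(k+1)<\gamma_t$ by (4), and the hub has gain 0.
2. A decoy $g_i$ with $t\le i\le m$ has gain $a_i(1-\mu)=\gamma_i$.
3. An unchosen decoy $g_{m+i}$ with $g_i\in S_{t-1}$ has gain $a_{m+i}\big(1-\frac\alpha2(1+\mu)\big)=\gamma_{m+i}$.
4. A decoy $g_{m+i}$ with $g_i\notin S_{t-1}$ has gain at most $a_{m+i}<\gamma_i\le\gamma_t$.

So the sequence $g_1,\dots,g_k$ is forced, and r-Greedy returns $S_k$. We have $\hat\rho(S_k)=0$, and by Riemann sums

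$$\hat R(S_k)=\mu+\frac{\alpha^2}{k}\sum_{t=1}^k\Phi_{t-1}\ \longrightarrow\ \alpha^2I\qquad(k\to\infty). \tag{7}$$

**Theorem 1.** *For every $0<\alpha<1$, the approximation ratio of r-Greedy on unweighted graphs is at least*

$$\frac ZI\ >\ \frac{e}{e-1}Z-\frac34 .$$

*Proof.* The bound $Z/I$ follows from (5) and (7). To estimate it, let $J=\int_0^1e^{-\alpha^2s}ds\ge1-1/e$. If $\tau=1$, then $I=J$. Otherwise $e^{-\alpha^2\tau}=\frac12$. Using $0\le\alpha^2-c\le1-\alpha^2$, we then get

$$0\le I-J=\frac12\int_0^{1-\tau}\big(e^{-cs}-e^{-\alpha^2s}\big)ds\le\frac{(1-\ln2)^2}{4}(\alpha^2-c)\le\frac{0.024}{Z}.$$

In both cases $1/I\ge1/J-(I-J)/J^2\ge1/J-0.061/Z$.

We have $1/J=\psi(\alpha^2)$, where $\psi(y)=y/(1-e^{-y})=\frac y2+\frac y2\coth\frac y2$. This function is convex, with $\psi(1)=\frac e{e-1}$ and $\psi'(1)=\frac{e(e-2)}{(e-1)^2}<0.662$. Hence $1/J\ge\frac e{e-1}-0.662/Z$, and $Z/I\ge\frac e{e-1}Z-0.723$. □

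For $\alpha=0.85$ we have $I=0.7121\ldots$, and the lower bound exceeds 5.06.

**The Exact Ratio on Weighted Graphs** With weights, a new link can divert almost all traffic of a node. The decoys can then be placed behind the good nodes, and the additive loss disappears.

**Theorem 2.** *For $1-1/e<\alpha<1$, the approximation ratio of r-Greedy on weighted graphs is exactly $\frac e{e-1}Z$.*

*Proof.* Only the lower bound remains to be shown. Take $k$ so large that $\beta_k=1-(1-1/k)^k<\alpha$. Put $q_i=(1-1/k)^{i-1}/(\alpha k)$ for $1\le i\le k$. These numbers sum to $\beta_k/\alpha<1$. Append positive numbers $q_{k+1},\dots,q_p$, all smaller than $q_k$, so that the total is 1.

The core has nodes $U=\{o_1,\dots,o_k\}$, each with supply $1/k$, and sinks $g_1,\dots,g_p$ without supply. Each $o_j$ links to each $g_i$ with weight $q_i/k$. With respect to $S_{t-1}$, an unchosen $g_i$ has gain $\alpha^2q_i$, while $o_j$ has gain

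$$\frac{\alpha}{k+1}\Big(1-\alpha\sum_{i<t}q_i\Big)=\frac{\alpha}{k+1}\Big(1-\frac1k\Big)^{t-1}<\alpha^2q_t .$$

So $g_1,\dots,g_k$ is forced, and

$$\hat R(S_k)=\alpha\beta_k,\qquad \hat R(\{o_1,\dots,o_j\})=\frac{\alpha j}{k+1}. \tag{8}$$

Add one more sink $s$ without supply, and let $(x,s)$ be the only outlink of $x$. Then r-Greedy returns $S_k$, with $\hat\rho=0$. The set $\{s,o_1,\dots,o_{k-1}\}$ has $\hat\rho=\alpha^2$. The ratio is therefore at least $\frac{k-1}{k+1}\cdot\frac Z{\beta_k}$, which tends to $\frac e{e-1}Z$. □

### 3.3 Greedy Selection by PageRank

Although $F$ is not submodular, Lemma 1 shows that

$$H_\lambda(S)=R(S)-\lambda D(S)=D(S)\,\big(F(S)-\lambda\big) \tag{9}$$

is nondecreasing and submodular for every $\lambda\ge0$. This is enough to analyze $\pi$-Greedy.

**Theorem 3.** *The approximation ratio of $\pi$-Greedy is at most $1/(1-e^{-1/Z})\le Z+1$, also on weighted graphs.*

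*Proof.* Let $S$ be the current set and $\lambda=F(S)$, so that $H_\lambda(S)=0$. Suppose that $\lambda<F(S^*)$. By monotonicity and submodularity, some $u\in S^*\setminus S$ has $H_\lambda(S\cup\{u\})\ge H_\lambda(S^*)/k$. By (9) and Lemma 1,

$$F(S\cup\{u\})-F(S)\ge\frac{D(S^*)}{D(S\cup\{u\})}\cdot\frac{F(S^*)-F(S)}{k}\ge\frac{F(S^*)-F(S)}{Zk}.$$

Each step thus multiplies the gap $F(S^*)-F(S)$ by at most $1-1/(Zk)$. Once the gap is zero it stays zero, because $F$ is nondecreasing. After $k$ steps it is at most $e^{-1/Z}F(S^*)$. The last inequality in the theorem follows from $e^{-y}\le1/(1+y)$. □

For $\alpha=0.85$ the bound is less than 4.13. By Theorem 1, $\pi$-Greedy is then strictly better than r-Greedy in the worst case.

**Lower Bound for $\pi$-Greedy** The $k$ sinks of a hub core together multiply $z_{xx}$ by $Z$. The first one multiplies it only by about $1+\alpha^2/k$, and decoys can outbid this.

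**Theorem 4.** *On unweighted graphs, the approximation ratio of $\pi$-Greedy is*

*(a) at least $\dfrac{2\alpha^2(3-2\alpha^2)}{1+2\alpha^2}\,Z$ if $\alpha^2\ge\frac12$;*

*(b) at least $(1-o(1))Z$ as $\alpha\to1$.*

*Proof.* Consider a hub core in which no sink has been chosen, so that $\hat F=\hat R$. By (4), choosing a sink raises $\hat F$ by

$$\frac{\alpha^2A+\alpha\mu(\alpha+k)\Phi}{k-\alpha^2}\le\frac{\alpha^2(A+\Phi)}{k-\alpha^2}. \tag{10}$$

(a) For large $k$, let $m$ be the largest integer with $\frac{1-\mu}{2m}>\frac{\alpha^2}{k-\alpha^2}$. Then $m<k$ and $m/k\to1/(2\alpha^2)$. Take $m$ decoys, each with supply $1/(\alpha m)$ and a single link to $h$. There is no other supply.

Choosing a decoy moves traffic $1/(2m)$ from $\Phi$ to $A$. So $A+\Phi=1$ throughout, and a decoy raises $\hat F$ by $(1-\mu)/(2m)$, which exceeds (10). Hence $\pi$-Greedy first chooses all decoys. It then chooses $k-m$ sinks, since no other node raises $\hat F$. By (4), as $k\to\infty$ its output satisfies

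$$\hat R\to\frac14+\frac{\alpha^2}2,\qquad 1-\hat\rho\to\frac32-\alpha^2 .$$

Comparing with (5) gives (a).

(b) We use short cycles to let one new link divert almost all traffic. Fix $k\ge3$ and an integer $M\geq 1$. The decoys form $k-2$ disjoint gadgets. A gadget has nodes $g,g',y_1,\dots,y_M$ and links

$$g\to g',\qquad g'\to h,\qquad g'\to y_j\to g\quad(1\le j\le M).$$

Each node $g$ has supply $1/(k-2)$, and there is no other supply.

We first evaluate the core at $\alpha=1$. Then $A+\Phi=1$, so (10) is at most $1/(k-1)$. In an untouched gadget, choosing $g$, $g'$ or $y_j$ diverts the fraction $\frac{M+1}{M+2}$, $\frac12$ or $\frac13$ of its traffic, respectively. Once $g$ is chosen, only the fraction $\frac1{M+2}$ is left to divert. While no sink is chosen, diverting a fraction $f$ raises $\hat F$ by

$$\frac{f(1-\mu)}{k-2}=\frac{fk}{(k+1)(k-2)} .$$

For $f=1$ this exceeds $1/(k-1)$. We can therefore fix $M$ so that, in each of the first $k-2$ steps, the nodes $g$ of untouched gadgets are strictly better than all other nodes.

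Each hitting probability in the core is a power series in $\alpha$ with nonnegative coefficients, so it is continuous as $\alpha\uparrow1$. The sets just compared have $\hat\rho\le1/k$. Thus these finitely many strict inequalities persist for all $\alpha$ close to 1.

For such $\alpha$ the output contains at most two sinks, so it has $\hat F\le1/(1-2/k)$. On the other hand $\hat F(U)=Z\hat R(U)$, and $\hat R(U)\to1$ as $\alpha\to1$. The approximation ratio divided by $Z$ thus has limit inferior at least $1-2/k$, and $k$ was arbitrary. □

For $\alpha=0.85$, part (a) gives a lower bound above 3.31.

### 3.4 A Better Greedy Algorithm

The algorithm $\pi$-Greedy values a higher return probability according to the PageRank reached so far. In the early steps this is too little. The algorithm in Fig. 2 uses the PageRank that it is aiming for.

> **$\lambda$-Greedy**$(G,x,k)$
>  $S:=$ Greedy$(R)$
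>  **loop**
>   $\lambda:=\big(1+\frac1{9k}\big)F(S)$
>   $T:=$ Greedy$(H_\lambda)$
>   **if** $F(T)\le\lambda$ **then return** $S$ **else** $S:=T$

**Fig. 2.** Greedy selection with a target value.

**Theorem 5.** *The algorithm $\lambda$-Greedy runs in polynomial time and has approximation ratio at most $1+Z/(e-1)$, also on weighted graphs.*

*Proof.* The first set has $F(S)\ge F(S^*)/(2Z)$, and every round except the last multiplies $F(S)$ by more than $1+\frac1{9k}$. So there are $O(k\log(2Z))$ rounds. Each value of $R$ and $D$ is found by solving a linear system.

In the last round $H_\lambda(T)\le0$. Lemma 1 gives $H_\lambda(\emptyset)\ge-\lambda ZD(S^*)$, so (2) and (9) give

$$0\ge(1-\eta)D(S^*)\big(F(S^*)-\lambda\big)-\eta\lambda ZD(S^*).$$

That is, $F(S^*)\le\lambda\big(1+Z\frac{\eta}{1-\eta}\big)$. From $\eta\le e^{-1-1/(2k)}$ we get $\frac\eta{1-\eta}\le\big(1-\frac1{3k}\big)/(e-1)$.

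Put $w=Z/(e-1)$. Since $w>\frac12$, we have $w\ge(1+w)/3$. Therefore

$$\frac{F(S^*)}{F(S)}\le\Big(1+\frac1{9k}\Big)\Big(1+w-\frac w{3k}\Big)\le\Big(1+\frac1{9k}\Big)\Big(1-\frac1{9k}\Big)(1+w)\le1+w. \qquad\square$$

For $\alpha=0.85$ the bound is less than 3.10, which is below our lower bounds for both of the other algorithms.

### 3.5 Lower Bound for All Greedy Algorithms

One could try other scores, change the score during the run, enumerate the first few nodes, or add several nodes at a time. The following definition covers all of these.

**Definition 2.** *A set $T$ is* dominated *at $S$ if some $T'$ with $|T'|=|T|$ satisfies both $R(S\cup T')>R(S\cup T)$ and $\rho(S\cup T')>\rho(S\cup T)$. An algorithm is* greedy *if there is a constant $\ell\geq1$ such that its output can always be built as follows. Start with any set of at most $\ell$ nodes, and repeatedly add a batch of at most $\ell$ new nodes that is not dominated at the current set.*

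There is no restriction on the running time. For example, the algorithm may try all such sequences and return the best result. The three algorithms above are greedy with $\ell=1$.

**Theorem 6.** *Every greedy algorithm has approximation ratio*

*(a) at least $1+Z/(e-1)$ on weighted graphs, if $1-1/e<\alpha<1$;*

*(b) at least $\frac13\big(1+Z/(e-1)\big)$ on unweighted graphs, for every $0<\alpha<1$.*

*Proof.* Suppose that a core with total supply $B$ has a forced sequence $g_1,\dots,g_k$, and that $U$ is a set of $k$ of its nodes other than $x$. We show in Lemma 3 below that every greedy algorithm has ratio at least

$$\frac{\hat R(U)}{\hat R(S_k)}\cdot\frac{1-\theta\hat R(S_k)/B}{1-\theta\hat R(U)/B}. \tag{11}$$

Here $\theta=\alpha$ on weighted graphs, and $\theta=\alpha^2$ on unweighted graphs if the core is unweighted.

(a) Use the core of Theorem 2, where $B=1$. By (8), as $k\to\infty$ the bound (11) tends to

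$$\Big(\frac e{e-1}-\alpha^2\Big)Z=1+\frac Z{e-1}.$$

(b) If $\alpha^2<\frac12$, the claimed bound is less than 1 and there is nothing to prove. Otherwise use the core of Theorem 1. Every unit of supply is at most two steps from the hub, and the hub initially receives traffic 1. So $1\le B\le\alpha^{-2}$. By (5), (7) and Theorem 1, the ratio is at least

$$\frac{1/I-\alpha^4}{1-\alpha^6}=\frac{Z/I-\alpha^4Z}{1+\alpha^2+\alpha^4}\ge\frac{Z/(e-1)+\frac14+\alpha^2}{1+\alpha^2+\alpha^4}.$$

The last denominator is at most 3. For $\alpha^2\ge\frac12$ it is also at most $3(\frac14+\alpha^2)$. This gives (b). □

**Proof of the Bound (11)** We make $\hat\rho$ proportional to $\hat R$, so that all scores agree. We also take many copies of the core, so that looking ahead does not help.

**Lemma 3.** *Under the assumptions stated with (11), every greedy algorithm has approximation ratio at least (11).*

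*Proof.* Let $\gamma_i$ be the gain of $g_i$ with respect to $S_{i-1}$. Take a large number $L$ of copies of the core that share only $x$, and use the budget $Lk$. Then $\hat R$ is the sum of the contributions of the copies.

Remove the outlinks of $x$. In the unweighted case (3) now applies. In the weighted case, let $x$ link to every node $v$ of positive supply with weight $b_v$. In both cases $\hat\rho=\theta\hat R/(LB)$. By Lemma 2, for large $N$ every batch of the algorithm maximizes $\hat R$ among the batches of its size.

We declare some copies *spoiled*, beginning with those that meet the initial set. We maintain that in every unspoiled copy the chosen nodes form a set $S_i$, and we call $i$ the *level* of the copy. Before each batch, consider the lowest level $i$ of an unspoiled copy. If $i<k$ and fewer than $\ell$ unspoiled copies have this level, spoil them and repeat. The lowest level rises each time this happens, so at most $\ell(k+1)$ copies are ever spoiled.

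Suppose now that the lowest level is $i<k$, so that at least $\ell$ unspoiled copies have level $i$. Let $v$ be a node of the batch that is not in a spoiled copy. We claim that $v$ is the node $g_{i+1}$ of a copy of level $i$.

If not, then $v$ contributes less than $\gamma_{i+1}$ on top of the rest of the batch, by submodularity and because the sequence is forced. The rest of the batch has at most $\ell-1$ nodes, so it misses some unspoiled copy of level $i$. Replacing $v$ by the node $g_{i+1}$ of that copy increases $\hat R$, a contradiction. So the unspoiled copies keep the required form.

This continues until the budget is used up or all unspoiled copies have level $k$. In the second case at most $\ell k(k+1)$ nodes remain to be chosen. Hence in all but $\ell(k+1)^2$ copies the output is a subset of $S_k$. Each copy contributes at most $B$, so the output satisfies

$$\hat R\le L\,\hat R(S_k)+\ell(k+1)^2B .$$

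Choosing $U$ in every copy gives $\hat R=L\,\hat R(U)$. Since $\hat F=\hat R/\big(1-\theta\hat R/(LB)\big)$ increases with $\hat R$, letting $L\to\infty$ gives (11). □

## 4 Discussion and Open Problems

The guarantee for r-Greedy in [11] cannot be lowered by more than $3/4$. Changing the score helps more: the coefficient of $Z$ in the guarantee drops from $e/(e-1)$ to $1$ for $\pi$-Greedy, and to $1/(e-1)$ for $\lambda$-Greedy. On weighted graphs with $\alpha>1-1/e$, no greedy algorithm does better.

We have not determined the exact ratios on unweighted graphs. For $\alpha=0.85$ the intervals in Table 1 remain, and the best ratio of a greedy algorithm is known only within a factor 3. Our lower bounds concern greedy algorithms only, and do not rule out better guarantees by other methods.
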